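# The Order of Attrition Bias When Colliders Are Rare

Claude

*Autonomous unpublished manuscript*

**Abstract**

A collider path between an outcome and its missingness indicator can bias the adjustment formula used to correct for attrition. We determine how large this bias can be when colliders are rare events of probability at most $\varepsilon$. We consider randomized trials with finite state spaces in which only the outcome is missing, the outcome is not a neighbor of its indicator, and at most half of each stratum drops out. For every fixed graph with such a path, the worst-case bias, summed over strata, has order exactly $\varepsilon^\kappa$. The exponent $\kappa$ is given by linear programs over models whose latent variables have three states. If all auxiliary variables are parents of the outcome, no method estimates the causal effect with an error of smaller order. If all auxiliary variables are rare and none is an ancestor of another, then $\kappa=\lceil k/3\rceil$, where $k$ is the fewest colliders on a collider path. If rare variables may cause one another, every rational exponent $\kappa\ge1$ occurs and computing $\kappa$ is NP-hard.

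## 1 Introduction

Participants who leave a trial take their outcomes with them. The usual repair is to stratify on auxiliary variables, such as recorded side effects, and let those who stayed represent each stratum. Mohan and Pearl [2014] gave graphical conditions under which this repair recovers the joint distribution and the causal effect (their Theorems 5 and 6). They also showed that a collider path from the outcome to its missingness indicator, of any length, prevents recovery of the joint distribution (their Theorem 3).

Their counterexample makes every collider a fair coin. Side effects are often rare, and their frequencies can be read from the data. This suggests that their recovery formulas may hold approximately in graphs where they fail to hold exactly. An argument of Evans [2012] gives an error of order $\varepsilon$ when all auxiliary variables are rare. Its order does not improve with the length of the path.

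This paper finds the true order. Suppose that all auxiliary variables are rare and none is an ancestor of another. Alternate colliders on a shortest path are then independent, so all $k$ of them occur together with probability at most $\varepsilon^{\lceil k/2\rceil}$. The bias can nevertheless be much larger than this: its worst-case order is $\varepsilon^{\lceil k/3\rceil}$. One event with two competing explanations opens its own collider and two adjacent colliders at which nothing was observed. We prove that no model does better than three colliders per rare event. When the colliders are parents of the outcome, an error of this order is unavoidable for every estimator, even with unlimited data.

Section 2 defines the problem. Section 3 determines the exponent for arbitrary graphs, where some auxiliary variables need not be rare. Section 4 states the $\lceil k/3\rceil$ law, and Section 5 treats rare events that cause one another. Section 6 shows that adjustment can be improved in some graphs. Sections 7 and 8 discuss earlier work and conclude. Proofs are in the appendix.

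## 2 Attrition Graphs and Approximate Recoverability

An *attrition graph* $G$ is a DAG with the following nodes:

- a randomized treatment $X$, which has no parents;
- fully observed auxiliary variables $Z=(Z_1,\dots,Z_n)$;
- an outcome $Y$ and a childless binary indicator $R$, with $Y$ recorded exactly when $R=0$;
- a set $U$ of parentless latent variables, including a private parent for each of $Z_1,\dots,Z_n,Y,R$.

The variables $X,Z_j,Y$ have fixed finite state spaces containing $\{0,1\}$. A *model* gives independent distributions to the parentless nodes and makes each other node a function of its parents, called its *mechanism*. Latent state spaces are unrestricted. The *manifest distribution* is the law of the recorded data. A value $z$ of $Z$ is a *stratum*.

We write $A\leftrightarrow B$ when $A$ and $B$ share a latent parent. A *collider path* has the form

$$Y\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow C_\ell\leftrightarrow R\qquad\text{or}\qquad Y\to C_1\leftrightarrow\cdots\leftrightarrow C_\ell\leftrightarrow R,$$

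where the $C_i$ are auxiliary variables. It is *inducing* if every $C_i$ is an ancestor of $Y$ or $R$. Throughout, we assume that $Y$ and $R$ are not neighbors (neither $Y\to R$ nor $Y\leftrightarrow R$) and that a collider path exists. Let $k\ge1$ be the fewest colliders on such a path.

Some auxiliary variables are designated *rare*, and we regard this designation as part of $G$.

**Definition 1 ($\varepsilon$-model).** *A model is an $\varepsilon$-model if every possible record has positive probability and, in each treatment arm,*

1. *$P(Z_j\ne0)\le\varepsilon$ for every rare $Z_j$, and*
2. *$P(R=1\mid z)\le1/2$ for every stratum $z$.*

All these conditions concern the manifest distribution. None limits the strength of a latent cause, and attrition itself need not be rare.

Fix an arm $x$ and an outcome value $y$, which we may label $1$. From now on $P$ is the distribution in arm $x$, so $P(y)$ is the causal query $P(y\mid do(x))$. Adjusting for $Z$ replaces $P(y,z)$ by $P(y\mid z,R=0)P(z)$ and estimates the query by

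$$\sum_z P(y\mid z,R=0)\,P(z).\tag{1}$$

**Definition 2 (Bias and ambiguity).** *The worst-case bias of adjustment is*

$$B_\varepsilon(G)=\sup\ \sum_z P(z)\,\bigl|P(y\mid z,R=0)-P(y\mid z)\bigr|,$$

*where the supremum is over $\varepsilon$-models. The ambiguity $A_\varepsilon(G)$ is the supremum of $|P_1(y)-P_2(y)|$ over pairs of $\varepsilon$-models with the same manifest distribution.*

The error of (1) is at most $B_\varepsilon$, so $A_\varepsilon\le2B_\varepsilon$. Every method has worst-case error at least $A_\varepsilon/2$, even if it knows the graph and the manifest distribution exactly.

We write $f\asymp g$ if $f/g$ stays between two positive constants as $\varepsilon\to0$. Constants may depend on $G$ and on the observed state spaces.

## 3 The Exponent of an Arbitrary Graph

A *design* is a choice of mechanisms for arm $x$ in which each latent variable takes values in $\{0,1,2\}$. No probabilities are attached. Informally, state $0$ is a typical value, while states $1$ and $2$ supply two competing explanations of a stratum.

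A configuration $\sigma\in\{0,1,2\}^U$ determines $Z(\sigma)$, $R(\sigma)$ and $I(\sigma)=\mathbf 1\{Y(\sigma)=y\}$. For $\sigma\in\{1,2\}^U$, let $\bar\sigma$ be obtained by exchanging $1$ and $2$ everywhere.

**Definition 3 (Witness and exponent).** *A design and a stratum $z$ form a witness if*

$$\Phi=\sum_{\substack{\sigma\in\{1,2\}^U\\ Z(\sigma)=Z(\bar\sigma)=z}}\bigl(I(\sigma)-I(\bar\sigma)\bigr)\bigl(R(\sigma)-R(\bar\sigma)\bigr)\ne0.\tag{2}$$

*For costs $a_u(1),a_u(2)\ge0$ and $a_u(0)=0$, put $c(\sigma)=\sum_u a_u(\sigma_u)$ and $|a|=\sum_u\bigl(a_u(1)+a_u(2)\bigr)$. The value of a witness is the optimum of the following linear program in $(a,t)$:*

$$\begin{aligned}\text{minimize}\quad&|a|-t\\ \text{subject to}\quad&c(\sigma)\ge1\quad\text{whenever some rare variable is nonzero at }\sigma,\\ &c(\sigma)\ge t\quad\text{whenever }Z(\sigma)=z.\end{aligned}\tag{3}$$

*An infeasible program has value $\infty$. The exponent $\kappa(G)$ is the least value of a witness.*

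There are finitely many designs, so $\kappa(G)$ is computable.

**Theorem 1 (Order of the bias).** *The exponent $\kappa(G)$ is a nonnegative rational number, and $B_\varepsilon(G)\asymp\varepsilon^{\kappa(G)}$. If every auxiliary variable is a parent of $Y$, then also $A_\varepsilon(G)\asymp\varepsilon^{\kappa(G)}$.*

The last hypothesis describes an investigator who cannot rule out an effect of any auxiliary variable on the outcome. Every collider path is then inducing and the causal query is not recoverable. Formula (1) is nevertheless optimal in the worst case, up to a constant factor.

The existence of some rational exponent could also be deduced from the semialgebraic description of latent variable models [Rosset et al., 2018]. The substance of Theorem 1 is that three latent states suffice and that the exponent is given by (3). This is what makes the following evaluations possible.

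## 4 Three Colliders per Rare Event

Call $G$ *cascade-free* if no auxiliary variable is an ancestor of another. This places no restriction on the latent structure or on the number of collider paths.

**Theorem 2.** *If all auxiliary variables are rare, then $1\le\kappa(G)\le\lceil k/3\rceil$. If $G$ is also cascade-free, then $\kappa(G)=\lceil k/3\rceil$.*

**Corollary 1.** *Let $G$ be cascade-free, with all auxiliary variables rare. If the colliders of some shortest collider path are all parents of $Y$, then $A_\varepsilon(G)\asymp\varepsilon^{\lceil k/3\rceil}$.*

**Example 1.** Consider $Y\leftrightarrow C_1\leftrightarrow C_2\leftrightarrow C_3\leftrightarrow R$, with latent variables $b,L,M,b'$ from left to right. Let $b,b'$ be fair bits, and let $L,M$ be bits that equal $1$ with probability $q=\varepsilon/2$. Set

$$Y=b,\qquad C_1=Lb,\qquad C_2=L\oplus M,\qquad C_3=M(1-b'),\qquad R=b'.$$

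The stratum $(0,1,0)$ has probability $q(1-q)$ and two explanations. If $L$ occurred, then $C_1=0$ implies $b=0$. If $M$ occurred, then $C_3=0$ implies $b'=1$. Within the stratum, the law of $(Y,R)$ is therefore proportional to

$$\begin{pmatrix}1&2\\0&1\end{pmatrix},\tag{4}$$

with rows indexed by $Y$. A quarter of the stratum has $Y=1$, but nobody who stayed does. The bias has order $\varepsilon$, although $C_1$ and $C_3$ are independent rare events. Lemma 1 in the appendix converts this example into an $\varepsilon$-model at the loss of a constant factor.

The upper bound extends to baseline covariates that are not rare.

**Corollary 2.** *Add fully observed, finite-valued covariates $W$ with no parents in $\{X,Y,R\}\cup Z$. Suppose that all members of $Z$ are rare, none is an ancestor of another, and Definition 1 holds given each value of $W$. If every collider path through $W\cup Z$ has at least $k\ge1$ colliders in $Z$, then adjusting for $(W,Z)$ has error $O(\varepsilon^{\lceil k/3\rceil})$. The constant does not depend on the state space of $W$.*

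## 5 Rare Events That Cause One Another

When side effects have side effects, one rare event can open many distant colliders. The exponent then depends on a covering problem.

Let $S\subseteq Z$. A latent variable *reaches $Z_j$ through $S$* if it has a directed path to $Z_j$ whose intermediate nodes all lie in $S$. Weights $h_u\ge0$ *cover* $S$ if, for each rare member of $S$, the latent variables reaching it through $S$ have total weight at least $1$. Let $\rho(S)$ be the least total weight of a cover. Let $\rho(G)$ be the minimum of $\rho(S)$ over sets $S$ containing all colliders of some collider path.

**Theorem 3.** *If $Y$ has no children, then $\rho(G)/2\le\kappa(G)\le\rho(G)$.*

Both bounds are attained. A single path with one rare collider has $\kappa=\rho=1$. The graph of Example 1 has $\kappa=1$ and $\rho=2$.

**Theorem 4.** *Consider graphs in which every auxiliary variable is rare and is a parent of $Y$.*

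1. *The exponents of these graphs are exactly the rational numbers $\kappa\ge1$.*
2. *Computing $\kappa(G)$ is NP-hard, even when every latent variable has at most two children.*

By Theorem 1, both statements concern the best possible order of error for the causal query.

**Example 2.** Take three rare events $T_1,T_2,T_3$, with a separate latent parent for each pair. Take a bidirected path from $Y$ to $R$ with 36 rare colliders, and let $T_g$ be a parent of the $g$th run of twelve. Make all these events parents of $Y$. The proof of Theorem 4 gives $A_\varepsilon\asymp\varepsilon^{3/2}$.

## 6 When Adjustment Can Be Improved

Optimality in Theorem 1 needs a hypothesis on the outcome. If the only edges among $Z,Y,R$ are bidirected, then $Y$ is independent of $R$ and $A_\varepsilon=0$. This class contains the graph that Mohan and Pearl use to prove their Theorem 3. The joint distribution is not recoverable there, but it too can be estimated more accurately than by adjustment.

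For a stratum $z$, let $S=\{j:z_j\ne0\}$. For $T\supseteq S$, let $E_T$ be the event that $Z_j=z_j$ for $j\in S$ and $Z_j\ne0$ for $j\in T\setminus S$.

**Proposition 1.** *If all auxiliary variables are rare and there are no directed edges among $Z,Y,R$, then every $\varepsilon$-model satisfies*

$$\Bigl|P(y,z)-\sum_{T\supseteq S}(-1)^{|T\setminus S|}P(y\mid E_T,R=0)\,P(E_T)\Bigr|\le2^n\varepsilon^{\lceil k/2\rceil}.$$

By Theorem 2, this improves on the worst-case order of adjustment when $k=3$ or $k\ge5$.

## 7 Related Work

Exact recoverability has been developed further by Shpitser et al. [2015], Bhattacharya et al. [2019] and Guo and Nabi [2026]. Nabi et al. [2020] characterized identification of the full law by the absence of colluding paths. Karvanen [2026] gave new criteria for non-recoverability, and Evans [2021] characterized the pairs of variables that can be made equal while independent of all other observed variables. These results decide whether an obstruction exists. We measure its size given the observed frequencies of the colliders.

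The closest quantitative work is on e-separation [Evans, 2012; Finkelstein et al., 2021]. It bounds the dependence between non-adjacent variables using the distribution of a set whose deletion separates them. The idea that nearly constant intermediate variables limit dependence comes from there, and it corresponds to $\kappa\ge1$ in Theorem 2. For cascade-free graphs with all auxiliary variables rare, we show that this first-order bound on the bias has the right order exactly when $k\le3$.

The bounds of Manski [1989] use no graph and have width equal to the attrition rate. Duarte et al. [2024] compute sharp bounds numerically for a given graph and distribution. Ding and Miratrix [2015] and Nguyen et al. [2019] study the size of collider bias in particular linear and binary structures.

Several of our tools have familiar origins. Example 1 uses explaining away [Pearl, 1988]. The exchange of two copies in Section 9.4 is in the spirit of disagreement percolation [van den Berg, 1993]. Fractional covers govern joint probabilities of events with independent causes through the inequality of Finner [1992], and Lemma 2 adapts the chain-rule argument used in entropy proofs of such inequalities.

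## 8 Conclusion

When colliders are rare, the adjustment formulas of Mohan and Pearl have a worst-case bias whose order is fixed by the graph. We determined that order and showed that it cannot be improved for the causal query when all auxiliary variables are parents of the outcome. Our constants are large, so the results are rates rather than practical numerical bounds. We have not determined the ambiguity for general graphs in which some auxiliary variables are not parents of the outcome. Dormant independences may give better estimators there.

## 9 Appendix

### 9.1 Reduction to a single stratum

Upper bounds use only arm $x$, and all our constructions ignore the treatment, so we delete $X$. The law of $(Z,Y,R)$ is affine in the law of each latent variable. Applying Carathéodory's theorem to one latent variable at a time, we may assume that each takes finitely many values, all with positive probability. Let $m=|U|$, and let $N$ be the number of strata.

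Define

$$D(z)=P(z)P(y,z,R=1)-P(y,z)P(z,R=1).$$

The contribution of stratum $z$ to the bias is $|D(z)|/P(z,R=0)$. For independent copies $\omega,\omega'$ of the latent vector, expanding the product gives

$$2D(z)=E\Bigl[\mathbf 1\{Z(\omega)=Z(\omega')=z\}\bigl(I(\omega)-I(\omega')\bigr)\bigl(R(\omega)-R(\omega')\bigr)\Bigr].\tag{5}$$

Let $\beta_\varepsilon$ be the supremum of $|D(z)|/P(z)$ over all models satisfying condition 1 of Definition 1 and all strata with $P(z)>0$.

**Lemma 1.** *We have $\beta_{\varepsilon/2}/3\le B_\varepsilon\le2N\beta_\varepsilon$. If every auxiliary variable is a parent of $Y$, then $A_\varepsilon\ge B_\varepsilon/N$.*

*Proof.* The upper bound on $B_\varepsilon$ follows from $P(z,R=0)\ge P(z)/2$.

For the lower bound, take a model satisfying condition 1 with $\varepsilon/2$. Multiply $R$ by a private Bernoulli$(1/3)$ variable. This divides $D(z)$ by $3$ and leaves $P(z)$ unchanged. Next let every mechanism, independently with probability $\gamma$, output a uniformly random value. For small $\gamma>0$ this is an $\varepsilon$-model. Let $\gamma\to0$.

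For the last claim, note that $Y$ has no children. Take an $\varepsilon$-model and a stratum $z$ contributing at least a $1/N$ share of its bias. Form model 1 by drawing $Y$ uniformly from private noise whenever $Z\ne z$. Form model 2 from model 1 by also drawing $Y$ from private noise when $Z=z$, with law $P(\cdot\mid z,R=0)$. Both are $\varepsilon$-models, and they have the same manifest distribution. Their values of $P(y)$ differ by exactly the contribution of $z$. ∎

### 9.2 Restriction to three states

Given three latent vectors $\omega^0,\omega^1,\omega^2$ and $\sigma\in\{0,1,2\}^U$, let $\omega^\sigma$ be the vector that takes coordinate $u$ from $\omega^{\sigma_u}$. Put $K=2N3^m$.

**Lemma 2.** *Fix a model and an event $F$ of positive probability concerning two independent copies of its latent vector. There are vectors $\omega^0,\omega^1,\omega^2$ with $(\omega^1,\omega^2)\in F$, and weights $w_u(0)=1$ and $w_u(1),w_u(2)\in(0,1]$, such that*

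$$\prod_u w_u(1)w_u(2)=K^{-2m}P(F),\qquad \prod_u w_u(\sigma_u)\le K\,P\bigl(Z=Z(\omega^\sigma)\bigr)\quad\text{for all }\sigma.$$

*Proof.* Draw three independent copies $\omega^0,\omega^1,\omega^2$. Order the $2m$ coordinates of $(\omega^1,\omega^2)$, and let $\pi_i$ be the probability of $F$ given the first $i$ of them. On $F$, the ratios $v_i=\pi_{i-1}/\pi_i$ are positive and their product is $P(F)$.

Let $J$ be a set of these coordinates, and let $g\ge0$ depend only on $\omega^0$ and the coordinates in $J$. We claim that

$$E\Bigl[g\prod_{i\in J}v_i\Bigm|F\Bigr]\le E[g].\tag{6}$$

Conditioning on $F$ multiplies the law of coordinate $i$, given the earlier ones, by $\pi_i/\pi_{i-1}$. The factor $v_i$ undoes this change. Consider the process that draws the coordinates in order, using the original law if $i\in J$ or $\pi_{i-1}=0$, and the conditioned law otherwise. The left side of (6) is the expectation of $g\mathbf 1_F$ under this process. In the process, $\omega^0$ and the coordinates in $J$ are independent with their original laws. This proves (6).

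Taking $g=1$ gives $E[v_i\mid F]\le1$. For each $\sigma$, let $J_\sigma$ be the set of coordinates of $(\omega^1,\omega^2)$ used by $\omega^\sigma$. Let $g_\sigma$ be the reciprocal of the probability of the stratum $Z(\omega^\sigma)$. Since $\omega^\sigma$ has the original latent law, $E[g_\sigma]\le N$. Hence

$$E\Bigl[\sum_i v_i+\sum_\sigma g_\sigma\prod_{i\in J_\sigma}v_i\Bigm|F\Bigr]\le2m+N3^m\le K.$$

Choose an outcome in $F$ at which the sum is at most $K$. Every term is then at most $K$, and the weights $v_i/K$ have the required properties. ∎

### 9.3 Proof of Theorem 1

We first record three facts about witnesses.

**(W1)** Give a design latent probabilities $p_u(s)$. By (5), $D(z)$ is a polynomial that is homogeneous of degree two in each $p_u$. The coefficient of $\prod_u p_u(1)p_u(2)$ is $\Phi/2$.

**(W2)** A witness has some $\sigma^*\in\{1,2\}^U$ with $Z(\sigma^*)=Z(\bar\sigma^*)=z$. Since $c(\sigma^*)+c(\bar\sigma^*)=|a|$, every feasible solution of (3) satisfies

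$$|a|-t\ge\max\{c(\sigma^*),c(\bar\sigma^*)\}\ge|a|/2.$$

**(W3)** Suppose the mechanisms of some auxiliary variables in a witness can be replaced by constants without changing the event $Z=z$. Then some collider path avoids those variables. Otherwise, after deleting them, the remaining auxiliary variables would d-separate $Y$ from $R$. Then $D(z)$ would vanish identically, contradicting (W1).

By (W2), each feasible program (3) attains a nonnegative rational optimum. By Lemma 1, it remains to show that $\kappa$ is finite and $\beta_\varepsilon\asymp\varepsilon^\kappa$.

*Upper bound.* Suppose $\delta=K\varepsilon<1$. Take a model satisfying condition 1 and a stratum with $D(z)\ne0$. For independent latent vectors $\omega^1,\omega^2$, let $\Phi(\omega^1,\omega^2)$ be the sum (2) with $\omega^\sigma$ in place of $\sigma$.

For $\sigma\in\{1,2\}^U$, the pair $(\omega^\sigma,\omega^{\bar\sigma})$ again consists of two independent copies. So (5) gives $E[\Phi]=2^{m+1}D(z)$. As $|\Phi|\le2^m$, the event $F=\{\Phi\ne0\}$ has $P(F)\ge|D(z)|$.

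Apply Lemma 2 to $F$. Restricting each latent variable $u$ to the three values $\omega^0_u,\omega^1_u,\omega^2_u$, which need not be distinct, gives a design that forms a witness with $z$. Define $a$ and $t$ by

$$w_u(s)=\delta^{a_u(s)},\qquad KP(z)=\delta^t.$$

If a rare variable is nonzero at $\sigma$, Lemma 2 gives $\delta^{c(\sigma)}\le K\varepsilon=\delta$. If $Z(\sigma)=z$, it gives $\delta^{c(\sigma)}\le\delta^t$. Thus $(a,t)$ is feasible, and

$$\frac{|D(z)|}{P(z)}\le\frac{P(F)}{P(z)}=K^{2m+1}\delta^{|a|-t}\le K^{2m+1}(K\varepsilon)^\kappa.$$

The construction that opens Section 9.4 has $D(z)\ne0$ in every graph under consideration. Hence a feasible witness exists and $\kappa<\infty$.

*Lower bound.* Take a witness and a feasible $(a,t)$ with $|a|-t=\kappa$. Now put $\delta=\varepsilon/6^m$. Give state $s$ of latent variable $u$ the weight $\lambda_{u,s}\delta^{a_u(s)}$, where $\lambda_{u,s}\in[1,2]$.

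Before normalization, $D(z)$ is a polynomial of degree $2m$ in the $\lambda_{u,s}$. By (W1), one of its coefficients has absolute value at least $\delta^{|a|}/2$. On this finite-dimensional space of polynomials, the largest absolute coefficient and the supremum norm on $[1,2]^{3m}$ are equivalent norms. So some choice of $\lambda$ gives $|D(z)|\ge c_m\delta^{|a|}$, where $c_m>0$ depends only on $m$.

Each normalizing constant lies in $[1,6]$. After normalization,

$$|D(z)|\ge c_m6^{-2m}\delta^{|a|},\qquad P(z)\le6^m\delta^t,$$

and each rare variable is nonzero with probability at most $6^m\delta=\varepsilon$. Thus $\beta_\varepsilon$ is at least a constant times $\varepsilon^\kappa$. ∎

### 9.4 Proof of Theorem 2

**Step 1: $\kappa\le\lceil k/3\rceil$.** Take a shortest collider path. Its latent variables $U_0,\dots,U_k$ are distinct. If the path starts with $Y\to C_1$, let $U_0$ be the private parent of $Y$, which $C_1$ reads through $Y$. Set $Y=U_0$ and $R=U_k$, and set all auxiliary variables off the path to $0$.

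Divide the colliders into $j=\lfloor k/3\rfloor$ consecutive blocks of three and at most one shorter block. Make the latent variables at block boundaries fair bits. Consider a block with boundary bits $b,b'$, and let $q=\varepsilon/2$.

- *Three colliders.* Use Example 1. Given $b,b'$, the pattern $(0,1,0)$ has probability $q(1-q)$ times the corresponding entry of (4).
- *Two colliders.* Let their shared latent variable consist of a Bernoulli$(q)$ bit $L$ and an independent fair bit $d$. Set the colliders to $L\mathbf 1\{b=d\}$ and $L\mathbf 1\{d=b'\}$. The pattern $(1,1)$ has probability $(q/2)\mathbf 1\{b=b'\}$.
- *One collider.* Set it to $L\mathbf 1\{b=b'\}$, with $L$ a private Bernoulli$(q)$ bit. The pattern $1$ has probability $q\mathbf 1\{b=b'\}$.

Each collider is nonzero with probability at most $\varepsilon$. Let $z$ combine the listed patterns. Multiplying the block matrices shows that the table $P(Y,R,z)$ is a scalar of order $\varepsilon^{\lceil k/3\rceil}$ times

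$$\begin{pmatrix}1&2j\\0&1\end{pmatrix}.$$

Since $D(z)$ is the determinant of the table, $|D(z)|/P(z)\asymp\varepsilon^{\lceil k/3\rceil}$.

**Step 2: $\kappa\ge1$.** Take a witness and a feasible $(a,t)$. If $z\ne0$, then $c(\sigma^*)\ge1$, and (W2) applies.

Suppose $z=0$. The all-zero configuration costs $0$, so it has $Z=0$, and hence $t\le0$. Also $|a|\ge1$, since otherwise $Z$ would be identically zero, contrary to (W3).

**Step 3: a combinatorial lemma.** A *ladder* has nodes $(i,s)$ for positions $0\le i\le k$ and states $s\in\{0,1,2\}$. Nodes have nonnegative costs, and each $(i,0)$ costs zero. Link $i$ joins positions $i-1$ and $i$, and it allows or forbids each pair of states. The cost of a pair is the sum of its two node costs. We require two properties.

- Each link allows $(1,1)$ and $(2,2)$, and forbids at least one of the *crossings* $(1,2)$ and $(2,1)$.
- Each link is labeled *active* or *quiet*. At an active link, every allowed pair costs at least $1$. At a quiet link, every forbidden pair costs at least $1$.

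A *route* is a choice of one state per position that every link allows. Its *saving* is the total cost of the nodes it does not visit.

**Lemma 3.** *Every ladder has a route with saving at least $\lceil k/3\rceil$.*

*Proof.* Choose a maximal set $J$ of active links, no two consecutive. Call a link *remote* if it is neither in $J$ nor next to a member of $J$. Remote links are quiet, by maximality. If there are $e$ of them, then $k\le3|J|+e$. It therefore suffices to save $|J|+\lceil e/3\rceil$.

A link in $J$ shares no position with another link in $J$ or with a remote link. Every route constructed below uses $(1,1)$ or $(2,2)$ at each link of $J$, and so saves at least $1$ there by omitting the other pair.

*Case $e=1$.* If the remote link allows a crossing, use that crossing and keep the state constant on each side. This omits the forbidden crossing and saves at least $|J|+1$. If both crossings are forbidden, the four nodes involved cost at least $2$ in total. One of the two constant routes in states $1$ and $2$ then saves at least $|J|+1$.

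*Case $e\ne1$.* Here $e/2\ge\lceil e/3\rceil$. We construct routes $\tau^1,\tau^2$ whose savings sum to at least $2|J|+e$.

Call a node *heavy* if its cost is at least $1$. Consider a maximal run of remote links, with positions $l,\dots,r$. For $s\in\{1,2\}$ and $l\le i\le r$, call $(i,s)$

- *left-held* if $(l,s),\dots,(i-1,s)$ are all heavy;
- *right-held* if $(i+1,s),\dots,(r,s)$ are all heavy.

A node is *held* if either condition is met. Empty conditions are true, so the nodes in states $1$ and $2$ at both ends of the run are held. Within each run, let $\tau^s$ use state $s$ where $(i,s)$ is held and state $0$ elsewhere. Outside the runs, let it use state $s$.

This is a route. If it passes from $(i-1,s)$ to $(i,0)$, then $(i-1,s)$ is held and $(i,s)$ is not. So $(i-1,s)$ is left-held and not heavy. The pair costs less than $1$, and the quiet link allows it. The passage from $0$ to $s$ is symmetric, and the pair $(0,0)$ costs zero.

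In the sum of the two savings, each held node of a run is counted once. Each other node of the run in state $1$ or $2$ is counted twice. Let each remote link $i$ charge nodes by the first rule that applies:

1. If $(i,s)$ is left-held for some $s$, choose one such $s$ and charge the heavy node $(i-1,s)$.
2. If $(i-1,s)$ is right-held for some $s$, choose one such $s$ and charge the heavy node $(i,s)$.
3. Otherwise, charge both nodes of a forbidden crossing.

Each link charges total cost at least $1$, and no node is charged more than twice. It remains to check that a held node $(i,s)$ is charged at most once.

If $(i,s)$ is left-held, then either $i=l$ or link $i$ uses rule 1. In both cases it is not charged from the left.

Suppose $(i,s)$ is right-held but not left-held. Then either $i=r$ or link $i+1$ uses rule 1 or 2. Rule 1 cannot select $s$, because $(i+1,s)$ is not left-held. Rule 2 charges position $i+1$. So $(i,s)$ is not charged from the right.

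Distinct runs have disjoint positions, so together they contribute at least $e$ to the sum of the savings. ∎

**Step 4: cascade-free graphs give ladders.** Take a witness and a feasible $(a,t)$. Join two of the variables $Z_j,Y,R$ if they share a latent parent, or if one is $Y$ and the other is its child. Measure distance from $Y$ in this undirected graph. Then $R$ has distance $k+1$.

For $1\le i<k$, let *layer* $i$ consist of the auxiliary variables at distance $i$. Put all other auxiliary variables in layer $k$. Put a latent variable in *group* $\min(k,d)$, where $d$ is the least distance of its children.

The children of a latent variable are pairwise joined. Hence the latent parents of $Y$ lie in group $0$, those of $R$ lie in group $k$, and those of layer $i$ lie in groups $i-1$ and $i$.

Since $G$ is cascade-free, the only possible non-latent parent of an auxiliary variable is $Y$. Such a variable lies in layer $1$, and in that case $Y$ has no auxiliary parent. It follows that layer $i$ is a function of groups $i-1$ and $i$. On the event $Z=z$, the outcome is a function of group $0$ and $R$ is a function of group $k$.

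Consider a configuration $\sigma$ in the sum (2). Call layer $i$ *loose* if it takes its value in $z$ for all four ways of setting groups $i-1$ and $i$ according to $\sigma$ or $\bar\sigma$.

If there is a loose layer, let $i$ be the first, and exchange states $1$ and $2$ in groups $i,\dots,k$. The new configuration also appears in (2) and has the same loose layers. The factor involving $I$ is unchanged, while the factor involving $R$ changes sign. This involution cancels all terms that have a loose layer. Since $\Phi\ne0$, some $\sigma$ in the sum has none.

Build a ladder from this $\sigma$. States $0,1,2$ at position $i$ mean that group $i$ is set to all zeros, to $\sigma$, or to $\bar\sigma$, respectively. Node costs are the corresponding sums of the $a_u$, and they total $|a|$. Link $i$ allows a pair if it gives layer $i$ its value in $z$. Label the link active if that value is nonzero, and quiet otherwise.

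The first ladder property holds by the choice of $\sigma$. For the second, extend a pair that makes its layer nonzero by zeros in all other groups. The first constraint in (3) shows that the pair costs at least $1$.

Every route is a configuration with $Z=z$, so it costs at least $t$. Lemma 3 now gives $|a|-t\ge\lceil k/3\rceil$. ∎

### 9.5 Proofs of Corollaries 1 and 2

For Corollary 1, the upper bound follows from $A_\varepsilon\le2B_\varepsilon$. For the lower bound, apply Theorems 1 and 2 to the subgraph that keeps only the auxiliary variables on the given path. Extend the resulting pairs of models to $G$ by making the other auxiliary variables independent rare noise with full support, ignored by all mechanisms.

For Corollary 2, condition on $W=w$. For each bidirected component of the subgraph on $W$, merge its latent parents into one variable. The event $W=w$ factorizes over these merged variables, so the latent variables remain independent after conditioning. We obtain an $\varepsilon$-model on a cascade-free graph over $Z,Y,R$ that does not depend on $w$.

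A collider path in this graph, or an edge between $Y$ and $R$, would give a collider path in the original graph with no additional members of $Z$. So $Y$ and $R$ are not neighbors, and every collider path has at least $k$ colliders. If there is no such path, the bias is zero. Otherwise apply Theorems 1 and 2 and average over $w$. ∎

### 9.6 Proof of Theorem 3

*Upper bound.* Take $S$ and a cover $h$ attaining $\rho(G)$, and a shortest collider path within $S$. Give each latent variable $u$ a switch that is on with probability $\varepsilon^{h_u}$. Give each latent variable on the path an independent fair bit as well. Let $Y$ and $R$ equal the first and last bits.

Set auxiliary variables outside $S$ to $0$. Set a member of $S$ to $1$ if all the following hold, and to $0$ otherwise:

- the switches of its latent parents are on;
- its parents in $S$ equal $1$;
- if it lies on the path, its two bits agree.

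The cover condition ensures that each rare variable is nonzero with probability at most $\varepsilon$. The stratum in which all of $S$ equals $1$ has probability at least $2^{-n}\varepsilon^{\rho(G)}$. In that stratum $Y=R$ is a fair bit, so $D(z)/P(z)=P(z)/4$. Hence $\kappa\le\rho(G)$.

*Lower bound.* Take a witness and a feasible $(a,t)$, and put $h_u=a_u(1)+a_u(2)$. Build $S$ in topological order. Include every auxiliary variable that is not rare. Include a rare variable if the latent variables reaching it through $S$ have weight at least $1$. Then $h$ covers $S$.

Every $Z_j\notin S$ is identically zero. Indeed, by induction $Z_j$ depends only on the latent variables reaching it through $S$. Setting all other coordinates to $0$ preserves its value and gives a configuration of cost less than $1$.

By (W3), $S$ contains the colliders of a collider path. By (W2), $\rho(G)\le|a|\le2(|a|-t)$. ∎

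### 9.7 Proof of Theorem 4

Take *triggers* $T_1,\dots,T_\ell$ whose parents are latent and are shared only with other triggers. Let $F_1,\dots,F_r$ be nonempty sets of triggers. Add a bidirected path from $Y$ to $R$, with a separate latent variable on each edge, consisting of $r$ runs of $4\ell$ colliders. Make every member of $F_g$ a parent of every collider in run $g$. All triggers and colliders are rare and are parents of $Y$. We claim that

$$\kappa(G)=\min\{\rho(H):H\text{ is a set of triggers meeting every }F_g\}.\tag{7}$$

The right side is at most $\ell$, by putting weight $1$ on each trigger's private parent.

A cover of such a set $H$ also covers $H$ together with all the colliders. So Theorem 3 gives "$\le$" in (7).

For "$\ge$", take a witness and a feasible $(a,t)$. Let $H$ be the set of triggers that are nonzero in $z$.

Suppose first that $H$ meets every $F_g$. For a trigger in $H$, keep $\sigma^*$ on its parents and set all other coordinates to zero. The trigger stays nonzero, so this configuration costs at least $1$. Thus the weights $a_u(\sigma_u^*)$ cover $H$. By (W2), $|a|-t\ge c(\sigma^*)\ge\rho(H)$.

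Suppose instead that $H$ misses $F_g$. Put $h_u=a_u(1)+a_u(2)$, and let $C$ be a collider in run $g$. We show that the latent parents of $C$ have total weight at least $1$.

If they did not, any assignment to them, extended by zeros, would cost less than $1$ and would give $Z=0$. The mechanism of $C$ would therefore output $0$ whenever the triggers in $F_g$ are $0$. It could then be replaced by the constant $0$ without changing the event $Z=z$. This contradicts (W3), because $C$ lies on the only collider path.

Each latent variable is a parent of at most two of the $4\ell$ colliders in the run, so $|a|\ge2\ell$. By (W2), $|a|-t\ge\ell$. This proves (7).

For part 1, Theorems 1 and 2 show that every exponent is rational and at least $1$. Conversely, let $\ell\ge d\ge1$ be integers. Take $F_g=\{T_g\}$ for $g=1,\dots,\ell$. Add $\ell$ latent variables, the $i$th being a parent of the $d$ cyclically consecutive triggers starting at $T_i$. Weights $1/d$ on these variables cover all triggers at total weight $\ell/d$. This is optimal because no latent variable reaches more than $d$ triggers. Hence $\kappa=\ell/d$.

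For part 2, give the triggers only private parents. Then $\rho(H)=|H|$, and (7) is the minimum size of a hitting set for $F_1,\dots,F_r$. Computing this is NP-hard [Karp, 1972], and the graph has polynomial size. ∎

### 9.8 Proof of Proposition 1

Inclusion–exclusion gives

$$P(y,z)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}P(y\mid E_T)\,P(E_T).$$

Suppose the variables indexed by $T$ contain no collider path. Then $Y$ and $R$ lie in different bidirected components of the subgraph on these variables together with $Y$ and $R$. Different components have disjoint sets of latent parents, and $E_T$ factorizes over them. Hence $P(y\mid E_T)=P(y\mid E_T,R=0)$.

Otherwise, take a shortest collider path within $T$. Its first, third and subsequent alternate colliders have disjoint sets of latent parents, so they are independent. There are at least $\lceil k/2\rceil$ of them, and all are nonzero on $E_T$. This term therefore contributes an error of at most $P(E_T)\le\varepsilon^{\lceil k/2\rceil}$. There are at most $2^n$ terms. ∎
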